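\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\Mh}[1]{\hat{\mathbf{#1}}}
\newcommand{\T}[1]{\bm{\mathcal{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Randomized Tucker Decomposition Algorithms\\ with Optimal Kronecker Subranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kronecker-structured sketch compresses a tensor by multiplying its modes by short random matrices. Minster, Li, and Ballard compute rank-$r$ Tucker decompositions of $d$-way tensors in this way, using about $r^{1/(d-1)}$ rows per matrix. Their error bound, however, assumes more than $r^2$ rows and grows with the size of the tensor, and later bounds still need at least $r$ rows. We give algorithms for which $O((r/\eps^2)^{1/(d-1)})$ rows provably suffice when $d$ is fixed. For every tensor, the squared error is at most $1+\eps$ times the bound for the deterministic HOSVD, with any prescribed constant probability. The algorithms combine the partial products of a Kronecker sketch with alternating signs, and then recover missed directions from sketches of geometrically decreasing size. A lower bound shows that the dependence on $r$ and $\eps$ is optimal among methods that choose at most $2r$ basis vectors per mode from nonadaptive mode products.
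\end{abstract}

\section{Introduction}\label{sec:intro}

A Tucker decomposition stores a multiway array as a small core and one factor matrix per mode. Finding the factor matrices is the expensive part of the standard algorithms, and randomized sketching is a common way to make it cheaper. Minster, Li, and Ballard \cite{MLB} sketch by multiplying mode $k$ by a random matrix with $s_k$ rows, and they call $s_k$ a \emph{subrank}. They choose the subranks so that their \emph{product} over $d-1$ modes slightly exceeds the target rank $r$. For an $n\times\dots\times n$ tensor this lowers the cost of sketching from order $rn^d$ to order $r^{1/(d-1)}n^d$.

Their main theorem \cite[\S5.2]{MLB} does not cover this choice. It assumes that the \emph{smallest} subrank satisfies
\begin{equation}\label{eq:oldhyp}
\min_{k\ne j}s_k\ \ge\ \frac{\alpha_j^2\beta_j}{(\alpha_j-1)^2}\,(r_j^2+r_j),\qquad \alpha_j,\beta_j>1 .
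\end{equation}
It then bounds the error of the computed approximation $\T T$, with stated probability $1-\sum_j\beta_j^{-2}$, by
\begin{equation}\label{eq:oldbound}
\|\T X-\T T\|\le
\Bigg(\sum_{j=1}^d\Big(1+\frac{\alpha_j\prod_{k\ne j}n_k}{\ell_j}\Big)\sum_{i>r_j}\sigma_i^2(\M X_{(j)})\Bigg)^{1/2}
+\Bigg(\sum_{j=1}^d\sum_{i=r_j+1}^{\ell_j}\sigma_i^2(\M X_{(j)})\Bigg)^{1/2},
\end{equation}
where $\ell_j=\prod_{k\ne j}s_k$ is the oversampled rank. As we discuss in \S\ref{sec:related}, later work removes the dependence on the tensor dimensions from the error, but every subrank must still be at least $r$. No analysis of the original algorithms can avoid that requirement (Proposition~\ref{prop:single}).

We obtain a guarantee in terms of the product of the subranks by changing how a factor matrix is extracted. The algorithms of \S\ref{sec:algs} use the same kinds of random matrices and the same tensor-times-matrix kernel as \cite{MLB}. Instead of keeping only the fully compressed tensor, they also use the tensors that are compressed in some of the modes.

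Our main result is Theorem~\ref{thm:tensor} in \S\ref{sec:error}. With oversampled ranks $2r_j$, it states that with probability at least $1-\sum_j\beta_j^{-1}$,
\[
\|\T X-\T T\|^2\le(1+\eps)\sum_{j=1}^d\sum_{i>r_j}\sigma_i^2(\M X_{(j)}),
\qquad\text{provided that}\qquad
\prod_{k\ne j}(s_k+1)\ge 4\cdot16^{d+2}\,\frac{\beta_jr_j}{\eps^2}\ \text{ for all } j .
\]
There are no logarithmic factors and no assumptions on coherence or spectral gaps. Thus a sketching cost of order $r^{1/(d-1)}n^d$ is attained with a worst-case guarantee.

In \S\ref{sec:lower} we prove that a product of order $r/\eps^2$ is also necessary, for any nonadaptive random matrices and any rule that computes at most $2r$ basis vectors from the mode products.

\section{Background}\label{sec:background}

\subsection{Tensor notation and operations}
Let $\T X\in\R^{n_1\times\dots\times n_d}$ with $d\ge2$, and put $q=d-1$ throughout. We write $\M X_{(j)}$ for the mode-$j$ unfolding and $\|\T X\|$ for the Frobenius norm. The tensor-times-matrix product (TTM) $\T X\times_k\M\Phi$ has mode-$k$ unfolding $\M\Phi\M X_{(k)}$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in nonincreasing algebraic order, and $\sigma_i(\M A)=0$ for $i>\rank\M A$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\preceq$ for the semidefinite order. All projectors are orthogonal.

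For an integer $a\ge0$ and a projector $\M P$, define the \emph{tail} and the \emph{deficit}
\[
\tau_a(\M A)=\sum_{i>a}\sigma_i^2(\M A),\qquad
\delta_a(\M A,\M P)=\sum_{i\le a}\big(\sigma_i^2(\M A)-\sigma_i^2(\M P\M A)\big).
\]
Multiplying by a matrix of spectral norm at most one cannot increase a singular value. Hence $\delta_a$ is nonnegative and nondecreasing in $a$. By the Pythagorean and Eckart--Young theorems,
\begin{equation}\label{eq:deficit}
\tau_a(\M A)+\delta_a(\M A,\M P)
=\|(\M I-\M P)\M A\|_F^2+\tau_a(\M P\M A)
=\min_{\M P'\preceq\M P,\ \rank\M P'\le a}\|(\M I-\M P')\M A\|_F^2 ,
\end{equation}
where $\M P'$ ranges over projectors. The deficit is therefore the price of restricting a rank-$a$ approximation to $\range\M P$.

\subsection{Tucker Decomposition}
A Tucker approximation of rank $\M r=(r_1,\dots,r_d)$ has the form $\T T=\T G\times_1\M U_1\cdots\times_d\M U_d$ with $\M U_j\in\R^{n_j\times r_j}$. The higher-order SVD (HOSVD) \cite{DDV} takes the leading left singular vectors of each unfolding as $\M U_j$. Its sequentially truncated variant (STHOSVD) compresses each mode before treating the next, and it satisfies \cite[Theorem~6.5]{VVM}
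\begin{equation}\label{eq:sthosvd}
\|\T X-\T T\|^2\le\sum_{j=1}^d\tau_{r_j}(\M X_{(j)}).
\end{equation}
The right-hand side is at most $d$ times the best possible squared error at rank $\M r$. We also use the following relation for projectors $\M P_1,\dots,\M P_d$ \cite[Theorem~5.1]{VVM}:
\begin{equation}\label{eq:proj}
\|\T X-\T X\times_1\M P_1\cdots\times_d\M P_d\|^2
=\sum_{j=1}^d\|\T X\times_1\M P_1\cdots\times_{j-1}\M P_{j-1}\times_j(\M I-\M P_j)\|^2
\le\sum_{j=1}^d\|(\M I-\M P_j)\M X_{(j)}\|_F^2 .
\end{equation}

\section{Related Work}\label{sec:related}

\paragraph{Randomized Algorithms}
Randomized Tucker algorithms usually apply the range finder \cite{HMT} to each unfolding. The test matrix may be dense Gaussian \cite{MSK}, a Khatri--Rao product \cite{SVB}, or a Kronecker product \cite{CWY,HINRS,MLB}. Single-mode sketches of size proportional to the rank are used in \cite{HN}. The choice of Kronecker subranks is still made heuristically in recent work \cite{Smith}.

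\paragraph{Error Analysis}
Apart from \cite{MLB}, the closest result is due to Haselby, Iwen, Needell, Rebrova, and Swartworth \cite[Theorem~5]{HINRS}. They prove dimension-independent quasi-optimality for Kronecker sketches with subranks of order $rd^2\eps^{-2}\log(dn^d/\eta)$, where $\eta$ is the failure probability. Their method also recovers the core in the same pass, which ours does not.

The oblivious subspace injections of Cama\~no, Epperly, Meyer, and Tropp \cite{CEMT} give constant-factor Tucker bounds for many test matrices \cite[Theorem~15.2]{EKN}; see \cite{BM} for Khatri--Rao embeddings. A Kronecker or Khatri--Rao injection needs at least $r$ vectors in every mode, so its standard application to a dense tensor costs order $rn^d$. We know of no earlier worst-case relative-error bound with subranks below the target rank. Sparse injections \cite{SparseStack} have a smaller operation count on an explicitly stored array. They act on the whole unfolding rather than through mode products, and our optimality claim does not concern them.

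Amsel et al.\ \cite{Amsel} found a related effect in a different problem. A matrix can be approximated from a known linear family of dimension $m$ by about $\sqrt m$ adaptive products from the left and the right, whereas products from one side require order $m$.

\paragraph{Proof Techniques}
Three ingredients below are adapted from elsewhere. The alternating sum in \eqref{eq:gram} has the form of the Boolean sum of blending interpolation \cite{Gordon}. Measuring the error of a Gram matrix after rescaling at the level of the tail is standard in projection-cost preserving sketches and ridge leverage score sampling \cite{CEMMP,CMM}. Recovering most of a signal and treating the remainder with geometrically smaller sketches is an idea from sparse recovery \cite{GLPS}. What connects them here is Lemma~\ref{lem:perturb}, a perturbation bound that requires no control of the spectral norm of the error.

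\section{Sequential Algorithms}\label{sec:algs}

We follow the outline of \cite{MLB}. For each mode we find an orthonormal basis with $\ell_j=r_j+p_j\le n_j$ columns, project the tensor onto these bases, and reduce the resulting core to rank $\M r$ by a deterministic STHOSVD. Only the first step is new.

\subsection{Signed Gram Estimates}
Fix a mode $j$, and let $\M\Phi_k$ have $n_k$ columns for $k\ne j$. For a nonempty set $S$ of modes other than $j$, let $\T Y^S$ be $\T X$ multiplied by $\M\Phi_k$ in each mode $k\in S$. The sketch of \cite{MLB} corresponds to the largest such set. We estimate $\M X_{(j)}\M X_{(j)}^\top$ by
\begin{equation}\label{eq:gram}
\Mh C=\sum_{S\ne\emptyset}(-1)^{|S|+1}\,\M Y^S_{(j)}\big(\M Y^S_{(j)}\big)^\top
=\M X_{(j)}(\M I-\M Z)\M X_{(j)}^\top,\qquad
\M Z=\bigotimes_{k\ne j}\big(\M I-\M\Phi_k^\top\M\Phi_k\big).
\end{equation}
The factors of $\M Z$ are ordered to match the unfolding, and the second equality follows by expanding the product. We allow $\M\Phi_k$ to have no rows, in which case $\M\Phi_k^\top\M\Phi_k=\M 0$.

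The signs cancel every error term that involves only some of the modes. What remains is $\M Z$, whose variance is inversely proportional to the product of the row counts.

\subsection{Deflation in Stages}
When the subranks are below $r$, the matrix $\Mh C$ can be indefinite and can miss important directions. We will show that it misses only a small fraction of them, so that a smaller sketch can be used to look for the rest. Given the rank $r$, the oversampling parameter $p\ge0$, and the subranks $s_k$, set
\begin{equation}\label{eq:schedule}
\theta=2^{-(q+2)},\qquad w_t=(p+1)\theta^t,\qquad h=\max\{t\ge0: w_t\ge1\},\qquad s_{k,t}=\lfloor s_k/2^{t+1}\rfloor .
\end{equation}
Stage $t=0,\dots,h$ uses matrices $\M\Phi_{k,t}$ with $s_{k,t}$ rows and selects $c_t$ directions, where
\[
c_t=\lfloor w_t\rfloor\quad(1\le t\le h),\qquad c_0=r+p-\sum_{t=1}^hc_t .
\]
Since $\sum_ts_{k,t}\le s_k$, the matrices for mode $k$ are row blocks of one matrix with at most $s_k$ rows. They do not depend on the data, so all sketches in Algorithm~\ref{alg:hosvd} can be formed in one pass.

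\begin{algorithm}[ht]
\caption{Basis for one mode}\label{alg:basis}
\begin{algorithmic}[1]
\Function{$\Mh U=$ Basis}{$\T X,j,r,p,\{\M\Phi_{k,t}\}$}
\State $\M N_0=\M I_{n_j}$
\For{$t=0:h$}
\State Form $\Mh C_t$ by \eqref{eq:gram} from $\{\M\Phi_{k,t}\}_{k\ne j}$
\State $[\M Q_t\ \M Q_t^\perp]=$ orthonormal eigenvectors of $\M N_t^\top\Mh C_t\M N_t$,
\Statex \hspace{4.5em} where $\M Q_t$ belongs to the $c_t$ algebraically largest eigenvalues
\State $\M N_{t+1}=\M N_t\M Q_t^\perp$
\EndFor
\State $\Mh U=[\M N_0\M Q_0\ \cdots\ \M N_h\M Q_h]$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Randomized HOSVD with signed Gram estimates}\label{alg:hosvd}
\begin{algorithmic}[1]
\State Draw independent random matrices $\M\Phi_{k,t}\in\R^{s_{k,t}\times n_k}$ for all modes $k$ and stages $t$
\State $\Mh U_j=\textsc{Basis}(\T X,j,r_j,p_j,\{\M\Phi_{k,t}\})$ for $j=1,\dots,d$
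\State $\hat{\T G}=\T X\times_1\Mh U_1^\top\cdots\times_d\Mh U_d^\top$
\State $[\T G,\{\M V_j\}]=\text{STHOSVD}(\hat{\T G},\M r)$
\State \Return $\T G$ and $\M U_j=\Mh U_j\M V_j$ for $j=1,\dots,d$
\end{algorithmic}
\end{algorithm}

As in the factor-reuse algorithm of \cite{MLB}, all modes share the same random matrices. Appendix~\ref{app:st} treats the sequentially truncated version.

\subsection{Computational Complexity}\label{sec:cost}
Fix $d\ge3$, and let all modes have the same parameters $n$, $r$, $p$, and $s\le n$. Each $\T Y^S$ is obtained from an earlier one by a single TTM. At a stage with $s'$ rows, this TTM and the corresponding Gram matrix each cost $O((s')^{|S|}n^{d+1-|S|})=O(s'n^d)$ operations. The row counts sum to at most $s$. Each stage also needs $O(n^3)$ operations for dense linear algebra, and there are $O(\log(s+1))$ stages under hypothesis \eqref{eq:hyp} below. The bases therefore cost $O(sn^d)$ operations in total, with $O(sn^{d-1})$ working memory. The core costs $2(r+p)n^d$ operations to leading order.

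\subsection{Comparison with Previous Work}
Table~\ref{tab:compare} lists the sizes at which the known guarantees apply. The oversampling need not be as large as $r$. With $p=\lceil r/\log r\rceil$, Theorem~\ref{thm:tensor} allows $s=O((r\log r)^{1/(d-1)})$. If $r\to\infty$ and $r=o(n)$, the whole decomposition then costs $(2+o(1))rn^d$ operations for any fixed $\eps$ and failure probability. This equals the cost of forming the core from factor matrices that are already known.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
\textbf{Analysis} & \textbf{Vectors per mode} & \textbf{Squared-error factor} & \textbf{Sketching cost}\\\hline
Kronecker \cite{MLB} & $r^2$ & $O(n^{d-1}/\ell)$ & $r^2n^d$\\
Kronecker \cite{HINRS} & $r\log n$ & $O(1)$ & $rn^d\log n$\\
Khatri--Rao \cite{CEMT,EKN} & $r$ & $O(1)$ & $rn^d$\\
Theorem~\ref{thm:tensor}, $p=r$ & $r^{1/(d-1)}$ & $1+\eps$ & $r^{1/(d-1)}n^d$
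\end{tabular}
\caption{Orders of magnitude for fixed $d\ge3$, accuracy, and failure probability. Errors are measured relative to the right-hand side of \eqref{eq:sthosvd}.}
\label{tab:compare}
\end{table}

\section{Error Analysis}\label{sec:error}

Let $\T T$ be the output of Algorithm~\ref{alg:hosvd}, let $\M P_j=\Mh U_j\Mh U_j^\top$, and let $\hat{\T T}=\T X\times_1\M P_1\cdots\times_d\M P_d$. The tensor $\hat{\T T}$ is the projection of $\T X$ onto a subspace that contains $\T T$. Hence the errors of the two phases are orthogonal:
\[
\|\T X-\T T\|^2=e_{\rm rand}^2+e_{\rm core}^2,\qquad
e_{\rm rand}=\|\T X-\hat{\T T}\|,\quad e_{\rm core}=\|\hat{\T T}-\T T\| .
\]
Relation \eqref{eq:proj} gives $e_{\rm rand}^2\le\sum_j\|(\M I-\M P_j)\M X_{(j)}\|_F^2$. The quantity $e_{\rm core}$ is the error of the STHOSVD of $\hat{\T G}$. The unfolding $\Mh G_{(j)}$ is $\Mh U_j^\top\M X_{(j)}$ times a matrix with orthonormal columns, so \eqref{eq:sthosvd} gives $e_{\rm core}^2\le\sum_j\tau_{r_j}(\M P_j\M X_{(j)})$. Adding the two bounds and using \eqref{eq:deficit},
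\begin{equation}\label{eq:split}
\|\T X-\T T\|^2\le\sum_{j=1}^d\big(\tau_{r_j}(\M X_{(j)})+\delta_{r_j}(\M X_{(j)},\M P_j)\big).
\end{equation}
It remains to bound the deficit of one unfolding.

\subsection{Matrix Bound}

\paragraph{Random Matrix}
We call a random matrix $\M\Phi\in\R^{s\times n}$ \emph{admissible} if $s=0$ or if
\begin{equation}\label{eq:admissible}
\E\,\langle\M I-\M\Phi^\top\M\Phi,\M M\rangle^2\le\frac2s\,\|\M M\|_F^2\qquad\text{for all }\M M\in\R^{n\times n}.
\end{equation}
Both distributions used in \cite{MLB} are admissible after scaling. For independent $N(0,1/s)$ entries, the left-hand side equals $(2/s)\|(\M M+\M M^\top)/2\|_F^2$.

For a subsampled randomized Hadamard transform (SRHT), let $\M\Phi=s^{-1/2}\M H\operatorname{diag}(\xi)$. Here $\M H$ consists of $s$ uniformly sampled rows of a Hadamard matrix with entries $\pm1$, and $\xi$ is a vector of independent random signs. The matrix $\M K=\M H^\top\M H/s$ has unit diagonal. Each off-diagonal entry averages $s$ samples from a balanced set of signs, so $\E K_{ab}^2\le1/s$, with or without replacement. The summands of
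\[
\langle\M\Phi^\top\M\Phi-\M I,\M M\rangle=\sum_{a<b}\xi_a\xi_bK_{ab}(M_{ab}+M_{ba})
\]
are centered and uncorrelated, and \eqref{eq:admissible} follows. Deleting columns preserves admissibility, so $n$ need not be a power of two.

\begin{lemma}\label{lem:variance}
Let $\M\Phi_1,\dots,\M\Phi_q$ be independent and admissible, with $s_1,\dots,s_q\ge0$ rows, and let $\M Z=\bigotimes_k(\M I-\M\Phi_k^\top\M\Phi_k)$. For every fixed matrix $\M F$ of compatible size,
\[
\E\,\|\M F\M Z\M F^\top\|_F^2\le\|\M F\|_F^4\prod_{k=1}^q\frac4{s_k+1}.
\]
\end{lemma}

\begin{proof}
Let $J=\{k:s_k\ge1\}$, and let $\M Z_J$ be the Kronecker product of the factors with $k\in J$; an empty product is $1$. For $k\in J$, condition \eqref{eq:admissible} says that $\M z_k=\operatorname{vec}(\M I-\M\Phi_k^\top\M\Phi_k)$ satisfies $\E\,\M z_k\M z_k^\top\preceq(2/s_k)\M I$. Up to a permutation of coordinates, $\operatorname{vec}\M Z_J=\bigotimes_{k\in J}\M z_k$. By independence, its second-moment matrix is
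\[
\bigotimes_{k\in J}\E\,\M z_k\M z_k^\top\preceq\kappa\M I,\qquad
\kappa=\prod_{k\in J}\frac2{s_k}\le\prod_{k=1}^q\frac4{s_k+1}.
\]
Reshape row $a$ of $\M F$ into a matrix $\M F_a$ whose rows are indexed by the modes in $J$. Entry $(a,b)$ of $\M F\M Z\M F^\top$ is then $\langle\M Z_J,\M F_a\M F_b^\top\rangle$, and its second moment is at most $\kappa\|\M F_a\|_F^2\|\M F_b\|_F^2$. Sum over $a$ and $b$.
\end{proof}

\paragraph{Notation}
Let $\M A$ have $n$ rows and let $\M C=\M A\M A^\top$. For $\mu\ge0$, let $\M D=\M D(\M A,\mu)$ have the same eigenvectors as $\M C$, with eigenvalues $\max\{\lambda_i(\M C),\mu\}^{1/2}$. Thus
\begin{equation}\label{eq:D}
\M C\preceq\M D^2\preceq\M C+\mu\M I .
\end{equation}

We will write the error of a Gram estimate as $\M D\M E\M D$. With $p=r$ and a subrank product of order $r/\eps^2$, Lemma~\ref{lem:variance} only makes $\|\M E\|_F^2$ of order $\eps^2r$, so the spectral norm of $\M E$ may be large. The next lemma shows that the damage is confined to a few directions. We prove it in Appendix~\ref{app:perturb}.

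\begin{lemma}\label{lem:perturb}
Let $\Mh C=\M C+\M D\M E\M D$ with $\M E$ symmetric. Let $0\le c\le n$, and let the columns of $\M Q^\perp$ be orthonormal eigenvectors for the $n-c$ algebraically smallest eigenvalues of $\Mh C$. Then there is an integer $b$ with $0\le b\le4\|\M E\|_F^2$ such that
\[
\tau_b\big((\M Q^\perp)^\top\M A\big)\le\tau_c(\M A)
+\sqrt{26}\,\|\M E\|_F\Big((c+b)\mu^2+\sum_{i>c}\sigma_i^4(\M A)\Big)^{1/2}.
\]
\end{lemma}

After one stage we therefore face a new approximation problem, of rank $b$. The deficits of the two problems are related as follows.

\begin{lemma}\label{lem:telescope}
Let $[\M Q\ \M Q^\perp]$ be orthogonal, where $\M Q$ has $c\ge a$ columns, and let $\M A'=(\M Q^\perp)^\top\M A$. Let $\M P'$ be a projector, and let $\M P=\M Q\M Q^\top+\M Q^\perp\M P'(\M Q^\perp)^\top$. For every integer $b\ge0$,
\[
\delta_a(\M A,\M P)\le\delta_b(\M A',\M P')+\tau_b(\M A')-\tau_{c+b}(\M A).
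\]
\end{lemma}

\begin{proof}
Let $\M P''\preceq\M P'$ attain the minimum in \eqref{eq:deficit} for $\M A'$ at rank $b$. The projector $\M Q\M Q^\top+\M Q^\perp\M P''(\M Q^\perp)^\top\preceq\M P$ has rank at most $c+b$. Its squared residual on $\M A$ is $\|(\M I-\M P'')\M A'\|_F^2$. By \eqref{eq:deficit},
\[
\tau_{c+b}(\M A)+\delta_{c+b}(\M A,\M P)\le\tau_b(\M A')+\delta_b(\M A',\M P').
\]
Finally, $\delta_a\le\delta_{c+b}$ because $a\le c+b$.
\end{proof}

\begin{theorem}\label{thm:matrix}
Let $r\ge1$, $p\ge0$, $\ell=r+p\le n_j$, $0<\eps\le1$, and $\beta>1$. Let $\Mh U\in\R^{n_j\times\ell}$ be computed by Algorithm~\ref{alg:basis} from independent admissible matrices $\M\Phi_{k,t}$, and suppose that
\begin{equation}\label{eq:mathyp}
\prod_{k\ne j}(s_k+1)\ge16^{q+3}\,\frac{\beta\,\ell^2}{\eps^2(p+1)} .
\end{equation}
Then $\delta_r(\M X_{(j)},\Mh U\Mh U^\top)\le\eps\,\tau_r(\M X_{(j)})$ with probability at least $1-1/\beta$.
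\end{theorem}

\begin{proof}
There are three steps. We define a target rank for each stage, bound the errors of all Gram estimates on one event, and add up the losses.

\emph{Step 1: target ranks.}
Put $\M A_t=\M N_t^\top\M X_{(j)}$ and $m_t=\ell\theta^t$. Since $p+1\le\ell$, we have $w_t\le m_t$ and $c_t\le m_t$. We define integers $a_t$ recursively, starting from $a_0=r$. They are used only in the analysis. Call stage $t\le h$ \emph{regular} if all earlier stages are regular and
\begin{equation}\label{eq:regular}
c_t-a_t+1\ge w_t/2 .
\end{equation}
This implies $a_t\le c_t$. Stage $0$ is regular, because $\theta\le1/8$ gives $\sum_{t\ge1}c_t\le(p+1)/7$.

At a regular stage, let $\M Z_t$ be the matrix in \eqref{eq:gram}, and set
\[
\tau^{(t)}=\tau_{a_t}(\M A_t),\quad \mu_t=\frac{\tau^{(t)}}{m_t},\quad
\M D_t=\M D(\M A_t,\mu_t),\quad \M F_t=\M D_t^\dagger\M A_t,\quad \M E_t=-\M F_t\M Z_t\M F_t^\top .
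\]
Since $\M D_t\M F_t=\M A_t$, the matrix diagonalized at this stage is
\[
\M N_t^\top\Mh C_t\M N_t=\M A_t\M A_t^\top+\M D_t\M E_t\M D_t .
\]
Apply Lemma~\ref{lem:perturb} with $c=c_t$, and let $a_{t+1}$ be the smallest $b$ for which its conclusion holds. Put $\tau^{(t+1)}=\tau_{a_{t+1}}(\M A_{t+1})$ and $x_t=\|\M E_t\|_F/\sqrt{w_t}$, so that
\begin{equation}\label{eq:anext}
a_{t+1}\le4x_t^2w_t .
\end{equation}
At a stage that is not regular, put $x_t=0$.

\emph{Step 2: the good event.}
The singular values of $\M F_t$ are at most one. If $\mu_t>0$, the squares of those with index above $a_t$ sum to at most $\tau^{(t)}/\mu_t=m_t$. If $\mu_t=0$, they vanish. In both cases $\|\M F_t\|_F^2\le a_t+m_t\le2m_t$.

Regularity of stage $t$ and the matrix $\M F_t$ are determined by the earlier stages, so they are independent of $\M Z_t$. We apply Lemma~\ref{lem:variance} conditionally, using $s_{k,t}+1\ge(s_k+1)/2^{t+1}$. Together with $2^q\theta=1/4$ and \eqref{eq:mathyp}, this gives
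\begin{equation}\label{eq:moment}
\E\,x_t^2\le\frac{4m_t^2}{w_t}\cdot\frac{2^{q(t+3)}}{\prod_{k\ne j}(s_k+1)}
=\frac{4\cdot8^q\,\ell^2\,4^{-t}}{(p+1)\prod_{k\ne j}(s_k+1)}
\le\frac{2^{-q-10}\eps^2}{\beta}\,4^{-t}.
\end{equation}
Thus $\Xi=\sum_{t=0}^h2^tx_t^2$ has mean at most $2^{-q-9}\eps^2/\beta$. By Markov's inequality,
\begin{equation}\label{eq:good}
\Xi\le2^{-q-9}\eps^2
\end{equation}
with probability at least $1-1/\beta$. Assume \eqref{eq:good} from now on. By the Cauchy--Schwarz inequality and $q\ge1$,
\begin{equation}\label{eq:sumx}
\max_tx_t\le\frac1{32},\qquad \sum_{t=0}^hx_t\le\sqrt{2\,\Xi}\le\frac{\eps}{22}.
\end{equation}
If stage $t$ is regular, then \eqref{eq:anext} gives $a_{t+1}\le2^{-q-7}w_t\le w_{t+1}/2$. For $t<h$ we also have $c_{t+1}+1>w_{t+1}$, so stage $t+1$ is regular. By induction all stages are regular. Moreover $a_{h+1}=0$, because $w_{h+1}<1$.

\emph{Step 3: adding the losses.}
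By \eqref{eq:regular},
\[
\sigma_{c_t+1}^2(\M A_t)\le\frac{\tau^{(t)}}{c_t-a_t+1}\le\frac{2\tau^{(t)}}{w_t}.
\]
Using this, \eqref{eq:anext}, and $c_t+a_{t+1}\le2m_t$, we obtain
\[
\sum_{i>c_t}\sigma_i^4(\M A_t)\le\frac{2(\tau^{(t)})^2}{w_t},\qquad
(c_t+a_{t+1})\mu_t^2\le\frac{2(\tau^{(t)})^2}{w_t},\qquad
\tau_{c_t}(\M A_t)-\tau_{c_t+a_{t+1}}(\M A_t)\le8x_t^2\tau^{(t)} .
\]
Lemma~\ref{lem:perturb} and $x_t\le1/32$ now give
\begin{equation}\label{eq:loss}
\tau^{(t+1)}-\tau_{c_t+a_{t+1}}(\M A_t)\le\big(\sqrt{104}\,x_t+8x_t^2\big)\tau^{(t)}\le11x_t\tau^{(t)} .
\end{equation}
Since $c_t+a_{t+1}\ge a_t$, it follows in particular that $\tau^{(t+1)}\le(1+11x_t)\tau^{(t)}$.

The matrix $\M N_t^\top\Mh U\Mh U^\top\M N_t$ is the projector onto the directions selected at stages $t,\dots,h$, written in the basis $\M N_t$. Let $\delta^{(t)}$ be its deficit for $\M A_t$ at rank $a_t$. Then $\delta^{(h+1)}=0$, and Lemma~\ref{lem:telescope} with \eqref{eq:loss} gives $\delta^{(t)}\le\delta^{(t+1)}+11x_t\tau^{(t)}$. By \eqref{eq:sumx},
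\[
\delta^{(0)}\le\tau^{(0)}\sum_{t=0}^h11x_t\prod_{u<t}(1+11x_u)
=\tau^{(0)}\Big(\prod_{t=0}^h(1+11x_t)-1\Big)
\le(e^{\eps/2}-1)\,\tau^{(0)}\le\eps\,\tau^{(0)} . \qedhere
\]
\end{proof}

\begin{remark}\label{rem:gauss}
For Gaussian matrices the failure probability is much smaller. Given the earlier stages, each entry of $\M E_t$ is a polynomial $f$ of degree at most $2q$ in Gaussian variables. Hence $\|f\|_{L^\gamma}\le(\gamma-1)^q\|f\|_{L^2}$ for $\gamma\ge2$ \cite[Chapter~5]{Janson}. The triangle inequality and the bound \eqref{eq:moment}, which holds conditionally, give
$\|\Xi\|_{L^{\gamma/2}}\le(\gamma-1)^{2q}2^{-q-9}\eps^2/\beta$.
For $\beta\ge e^{2q}$, take $\gamma=1+\beta^{1/(2q)}/e$. Markov's inequality then shows that \eqref{eq:good} fails with probability at most $\exp(-q\beta^{1/(2q)}/e)$.
\end{remark}

\subsection{Tensor Bound}

\begin{theorem}\label{thm:tensor}
Let $\T T$ be the rank-$\M r$ approximation of $\T X\in\R^{n_1\times\dots\times n_d}$ computed by Algorithm~\ref{alg:hosvd} from independent admissible matrices, for example Gaussian or SRHT matrices. Let $0<\eps\le1$. For each $j$, suppose that $r_j\ge1$, $p_j\ge0$, $\ell_j=r_j+p_j\le n_j$, $\beta_j>1$, and
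\begin{equation}\label{eq:hyp}
\prod_{k\ne j}(s_k+1)\ \ge\ 16^{d+2}\,\frac{\beta_j\,\ell_j^2}{\eps^2\,(p_j+1)} .
\end{equation}
Then, with probability at least $1-\sum_{j=1}^d1/\beta_j$,
\begin{equation}\label{eq:main}
\|\T X-\T T\|^2\le(1+\eps)\sum_{j=1}^d\sum_{i>r_j}\sigma_i^2(\M X_{(j)}) .
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:matrix} to each mode. By the union bound, which needs no independence between modes, all $d$ conclusions hold with the stated probability. Substitute them into \eqref{eq:split}.
\end{proof}

The bound \eqref{eq:main} replaces the amplification factor of \eqref{eq:oldbound} by $1+\eps$ and has no separate truncation term. The hypothesis involves the product of the subranks instead of their minimum, and for $p_j=r_j$ it is linear in $r_j$, since $\ell_j^2/(p_j+1)\le4r_j$. The oversampled rank is then $2r_j$, whereas \eqref{eq:oldhyp} forces $\ell_j>r_j^{2(d-1)}$. Finally, multiplying every $s_k+1$ by a factor $\beta$ divides our bound on the failure probability by $\beta^{d-1}$, compared with $\beta^2$ in \cite{MLB}.

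\section{Lower Bounds}\label{sec:lower}

\subsection{A Single Kronecker Sketch}
We first show that the algorithm had to change. The following observation applies to the first mode of the Kronecker algorithms of \cite{MLB}, including the unstructured diagonal matrix used in their analysis.

\begin{proposition}\label{prop:single}
Let $\M\Omega=\M\Delta(\M\Phi_d\otimes\dots\otimes\M\Phi_2)^\top$ be drawn independently of $\T X$, where $\M\Delta$ is diagonal and $\M\Phi_2$ has $s_2<\min\{r_1,r_2\}$ rows. Suppose that $\Mh U_1$ has fewer than $n_1$ columns and is computed from $\M\Omega$ and $\M X_{(1)}\M\Omega$. Then there is a tensor of multilinear rank at most $\M r$ for which $\range\M X_{(1)}\not\subseteq\range\Mh U_1$ almost surely.
\end{proposition}

\begin{proof}
Let the fibers $\T X(:,i,1,\dots,1)$ for $i\le s_2+1$ be the columns of a standard Gaussian matrix $\M G$, and let all other entries vanish. The multilinear rank is at most $(s_2+1,s_2+1,1,\dots,1)$. We have $\M X_{(1)}\M\Omega=\M G\M\Omega'$, where $\M\Omega'$ consists of $s_2+1$ rows of $\M\Omega$. Each of these rows is a Kronecker product of one common vector with a vector of length $s_2$. Hence $\M z^\top\M\Omega'=\M 0$ for some unit vector $\M z$. Given $\M\Omega$, the Gaussian vector $\M G\M z$ is independent of $\M G\M\Omega'$, so it almost surely lies outside $\range\Mh U_1$. Fubini's theorem provides a fixed $\M G$ with this property.
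\end{proof}

For this tensor every tail is zero and the error is positive, so no relative-error bound can hold.

\subsection{Arbitrary Mode Products}
A \emph{mode-product method} draws matrices $\M\Phi_k\in\R^{s_k\times n_k}$ from any joint distribution that does not depend on $\T X$. It computes $\Mh U_1\in\R^{n_1\times\ell_1}$ by any measurable, possibly randomized, rule from these matrices and the $d$ tensors $\T X\times_k\M\Phi_k$. It then has unrestricted access to $\T X$ and returns a tensor $\T T$ with
\[
\rank\M T_{(1)}\le r_1,\qquad \range\M T_{(1)}\subseteq\range\Mh U_1 .
\]
The single-mode products determine all products in several modes, so Algorithm~\ref{alg:hosvd} is such a method. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $r=r_1$. Suppose that $\ell_1\le2r$, $s_1\le r$, $n_1\ge1600r$, and $n_k\ge r_k\ge400q(s_k+1)$ for $k\ge2$. Let $\eps>0$. If a mode-product method satisfies \eqref{eq:main} with probability at least $1/2$ for every $\T X$, then
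\[
\prod_{k=2}^d(s_k+1)\ \ge\ \max\Big\{r+1,\ \frac{1}{400^2(400q)^q}\cdot\frac r{\eps^2}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:optimal}
Fix $d\ge3$. Let all target ranks equal $r$, all oversampled ranks equal $2r$, all subranks equal $s$, and all $n_k\ge1600r$. Let $r^{-(d-2)/2}\le\eps\le1$. The smallest $s$ for which some mode-product method satisfies \eqref{eq:main} with probability at least $1/2$ for every $\T X$ obeys
\[
s+1=\Theta\big((r/\eps^2)^{1/(d-1)}\big),
\]
with constants that depend only on $d$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:tensor} with $p_j=r$ and $\beta_j=2d$. If $400q(s+1)\le r$, the lower bound is Theorem~\ref{thm:lower}. Otherwise $s+1>r/(400q)$, and $r\ge(r/\eps^2)^{1/q}$ by the assumption on $\eps$.
\end{proof}

\section{Conclusions and Future Work}
A single Kronecker sketch needs every subrank to reach the target rank in the worst case. Once its partial products are used, only the product of the subranks matters, and we have determined the required order when the oversampling equals the rank.

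Several questions remain. The constant in \eqref{eq:hyp} is not optimized and is too large to certify the particular subranks in the experiments of \cite{MLB}. For $p=o(r)$, our upper and lower bounds on the product differ by a factor of order $r/(p+1)$. Our analysis assumes exact arithmetic, and we report no experiments. The algorithms consist of TTMs, Gram matrices, and small eigenvalue problems, so a distributed implementation is a natural next step.

\appendix

\section{Proof of Lemma~\ref{lem:perturb}}\label{app:perturb}

We find a large subspace of $\range\M Q^\perp$ on which $\M D$ is small, compare it with a subspace of the true trailing eigenspace, and bound the difference. Write $d_i=\lambda_i(\M D^2)=\max\{\sigma_i^2(\M A),\mu\}$.

\emph{Step 1: removing the exceptional directions.}
Let $b_+$ and $b_-$ count the eigenvalues of $\M E$ above $1/2$ and below $-1/2$, so that $b_++b_-\le4\|\M E\|_F^2$. There is a positive semidefinite $\M E_+$ of rank $b_+$ with $\M E\preceq\frac12\M I+\M E_+$. By \eqref{eq:D}, $\Mh C\preceq\frac32\M D^2+\M D\M E_+\M D$, and Weyl's inequality gives
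\begin{equation}\label{eq:weyl}
\lambda_{i+b_+}(\Mh C)\le\tfrac32d_i\qquad(i+b_+\le n).
\end{equation}
Number the columns of $\M Q^\perp$ from $c+1$ to $n$ in order of nonincreasing eigenvalue. Let $\mathcal S$ consist of those vectors $\M x$ in the span of the columns with index above $c+b_+$ for which $\M D\M x$ is orthogonal to all eigenvectors of $\M E$ with eigenvalue below $-1/2$. Let $b$ be the codimension of $\mathcal S$ in $\range\M Q^\perp$. Then $b\le b_++b_-$, and $\mathcal S$ has dimension $g=n-c-b$. If $g=0$, then $(\M Q^\perp)^\top\M A$ has $b$ rows and its tail $\tau_b$ is zero. Assume therefore that $g\ge1$, and let $\M V$ be an orthonormal basis of $\mathcal S$.

The tail in the lemma is the sum of the $g$ smallest eigenvalues of $(\M Q^\perp)^\top\M C\M Q^\perp$. Hence
\begin{equation}\label{eq:tailV}
\tau_b\big((\M Q^\perp)^\top\M A\big)\le\tr(\M V^\top\M C\M V).
\end{equation}
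For $\M x\in\mathcal S$, the definition of $\mathcal S$ and \eqref{eq:D} give
\[
\M x^\top\Mh C\M x\ge\M x^\top\M C\M x-\tfrac12\M x^\top\M D^2\M x\ge\tfrac12\M x^\top\M D^2\M x-\mu\|\M x\|^2 .
\]
Cauchy interlacing gives $\lambda_i(\M V^\top\Mh C\M V)\le\lambda_{c+b_++i}(\Mh C)$ for $i\le g$. Combining these two facts with \eqref{eq:weyl},
\begin{equation}\label{eq:DV}
\lambda_i(\M V^\top\M D^2\M V)\le3d_{c+i}+2\mu\le5d_{c+i}\qquad(i\le g).
\end{equation}

\emph{Step 2: a comparison subspace.}
Let $\M W_0$ consist of orthonormal eigenvectors for the $n-c$ smallest eigenvalues of $\M C$. Let $\M W=\M W_0\M R$, where $\M R$ consists of the $g$ leading orthonormal eigenvectors of $\M W_0^\top\Mh C\M W_0$. Since $\range\M W\subseteq\range\M W_0$,
\begin{equation}\label{eq:DW}
\tr(\M W^\top\M C\M W)\le\tau_c(\M A),\qquad
\lambda_i(\M W^\top\M D^2\M W)\le d_{c+i}\qquad(i\le g).
\end{equation}
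Interlacing gives $\lambda_{c+i}(\Mh C)\le\lambda_i(\M W_0^\top\Mh C\M W_0)$, and therefore
\[
\tr(\M V^\top\Mh C\M V)\le\sum_{i=1}^g\lambda_{c+i}(\Mh C)\le\tr(\M W^\top\Mh C\M W).
\]
Substituting $\Mh C=\M C+\M D\M E\M D$ and using \eqref{eq:DW}, we find
\begin{equation}\label{eq:compare}
\tr(\M V^\top\M C\M V)\le\tau_c(\M A)+\langle\M E,\M M\rangle,\qquad
\M M=\M D(\M W\M W^\top-\M V\M V^\top)\M D .
\end{equation}

\emph{Step 3: the norm of $\M M$.}
We have $\M M\preceq\M D(\M I-\M V\M V^\top)\M D$, and the right-hand side has rank at most $n-g=c+b$. Thus $\M M$ has at most $c+b$ positive eigenvalues. We also have $\M M\preceq\M D\M W\M W^\top\M D$. By \eqref{eq:DW}, there are at most $g$ positive eigenvalues and the $i$th largest is at most $d_{c+i}$. The same argument applies to $-\M M$ with $\M V$ and $\M W$ exchanged, and \eqref{eq:DV} gives the bound $5d_{c+i}$. Hence
\[
\|\M M\|_F^2\le26\sum_{i=1}^{\min\{c+b,\,g\}}d_{c+i}^2
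\le26\Big((c+b)\mu^2+\sum_{i>c}\sigma_i^4(\M A)\Big).
\]
The lemma follows from \eqref{eq:tailV}, \eqref{eq:compare}, and $\langle\M E,\M M\rangle\le\|\M E\|_F\|\M M\|_F$. \qed

\section{STHOSVD Error Analysis}\label{app:st}

The sequentially truncated version starts from $\T X^{(0)}=\T X$. For $j=1,\dots,d$, it draws fresh independent admissible matrices that match the dimensions of $\T X^{(j-1)}$. It computes $\Mh U_j$ by applying Algorithm~\ref{alg:basis} to mode $j$ of $\T X^{(j-1)}$, and it sets $\T X^{(j)}=\T X^{(j-1)}\times_j\Mh U_j^\top$. Finally, it truncates $\hat{\T G}=\T X^{(d)}$ as in Algorithm~\ref{alg:hosvd}.

\begin{theorem}
Theorem~\ref{thm:tensor} also holds for the sequentially truncated version. The subranks in \eqref{eq:hyp} may be chosen separately for each $j$.
\end{theorem}

\begin{proof}
Let $\M B_j$ be the mode-$j$ unfolding of $\T X^{(j-1)}$. The equality in \eqref{eq:proj} gives $e_{\rm rand}^2=\sum_j\|(\M I-\M P_j)\M B_j\|_F^2$. The matrix $\Mh G_{(j)}$ is $\Mh U_j^\top\M B_j$ times a matrix with orthonormal columns, so $e_{\rm core}^2\le\sum_j\tau_{r_j}(\M P_j\M B_j)$. Hence \eqref{eq:split} holds with $\M B_j$ in place of $\M X_{(j)}$.

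Conditionally on the earlier modes, Theorem~\ref{thm:matrix} gives $\delta_{r_j}(\M B_j,\M P_j)\le\eps\,\tau_{r_j}(\M B_j)$, except with probability at most $1/\beta_j$. Also $\tau_{r_j}(\M B_j)\le\tau_{r_j}(\M X_{(j)})$, because $\M B_j$ is $\M X_{(j)}$ times a matrix with orthonormal columns. A union bound completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Step 1: the hard distribution.}
Put $m=1600r$, and choose integers $\nu_k$ with $s_k<\nu_k\le r_k$ for $k\ge2$. Let $\T X$ have independent standard Gaussian entries in its leading $m\times\nu_2\times\dots\times\nu_d$ block and zeros elsewhere. Let $\M A\in\R^{m\times\nu}$ be the mode-$1$ unfolding of this block, where $\nu=\prod_k\nu_k$. The tails in modes $k\ge2$ vanish, so the right-hand side of \eqref{eq:main} is $(1+\eps)\tau_r(\M A)$. By averaging, we may fix the random choices of the method so that \eqref{eq:main} holds with probability at least $1/2$ over $\M A$.

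Restrict each $\M\Phi_k$ to the columns that meet the block. Let $\mathcal L\subseteq\R^m$ be the row space of $\M\Phi_1$. For $k\ge2$, choose a subspace $\mathcal K_k\subseteq\ker\M\Phi_k$ of dimension $\nu_k-s_k$. Their tensor product $\mathcal K$ has dimension $\nu'=\prod_k(\nu_k-s_k)$. In orthonormal coordinates adapted to $\mathcal K^\perp\oplus\mathcal K$, write $\M A=[\M A_0\ \M A']$.

Every $\M\Phi_k$ annihilates the component of $\T X$ in $\mathcal L^\perp\otimes\mathcal K$. Thus $\Mh U_1$ is a function of $\M A_0$ and $\M P_{\mathcal L}\M A'$, and this pair is independent of $(\M I-\M P_{\mathcal L})\M A'$. Using only $\Mh U_1$, extend a fixed orthonormal basis of $\mathcal L$ to a matrix $\M U\in\R^{m\times3r}$ with orthonormal columns, whose range contains the columns of $\Mh U_1$ cut to their first $m$ entries. This is possible because $s_1+\ell_1\le3r$. Then $\M U^\top\M A'$ is a standard Gaussian $3r\times\nu'$ matrix. Indeed, its first $\dim\mathcal L$ rows are standard Gaussian, and the other rows are standard Gaussian conditionally on $\M A_0$ and $\M P_{\mathcal L}\M A'$.

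The block of $\M T_{(1)}$ corresponding to $\M A$ has rank at most $r$ and range inside $\range\M U$. By \eqref{eq:deficit}, it follows that
\begin{equation}\label{eq:success}
\delta_r(\M A,\M U\M U^\top)\le\eps\,\tau_r(\M A)\qquad\text{with probability at least }1/2 .
\end{equation}

\emph{Step 2: the bound $r+1$.}
Take $\nu_k=s_k+1$ and suppose that $\nu\le r$. Then $\tau_r(\M A)=0$, so the event in \eqref{eq:success} requires $\range\M A\subseteq\range\M U$. But $(\M I-\M P_{\mathcal L})\M A'$ is a standard Gaussian vector in $\mathcal L^\perp$ that is independent of $\M U$. Since $\mathcal L\subseteq\range\M U\ne\R^m$, the event has probability zero. Hence $\prod_{k\ge2}(s_k+1)\ge r+1$.

\emph{Step 3: the dependence on $\eps$.}
Now take $\nu_k=400q(s_k+1)$. By Step 2 and $q\ge2$,
\[
\nu\ge800^2r,\qquad \nu-\nu'\le\nu\sum_{k\ge2}\frac{s_k}{\nu_k}\le\frac{\nu}{400}.
\]
For a standard Gaussian $u\times v$ matrix with $u\ge v$, each of the inequalities
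\[
\sigma_1\le\sqrt u+\sqrt v+y,\qquad \sigma_v\ge\sqrt u-\sqrt v-y
\]
fails with probability at most $e^{-y^2/2}$ \cite[Theorem~II.13]{DS}. We use them five times with $y=3\sqrt r$.

The first two applications, to $\M A_0$ and $\M U^\top\M A'$, give
\begin{equation}\label{eq:upper}
\sigma_1^2(\M U^\top\M A)\le\big(\sqrt{\nu-\nu'}+43\sqrt r\big)^2+\big(\sqrt{\nu'}+5\sqrt r\big)^2
\le\nu+14.3\sqrt{r\nu}+1874r .
\end{equation}

Next let $\M B_1$ be the first $r$ rows of $\M A$, and let $\M B_2$ be the other $1599r$ rows. Let $[\M V\ \M V_\perp]$ be an orthogonal matrix, determined by $\M B_1$, such that $\M V$ spans the row space of $\M B_1$. Let $\M Q$ be an orthonormal basis of $\range(\M B_2\M V)$, determined by $\M B_2\M V$. By rotation invariance, $\M B_2\M V$ and $\M Q^\top\M B_2\M V_\perp$ are standard Gaussian, of sizes $1599r\times r$ and $r\times(\nu-r)$. With $\alpha=\sqrt\nu-5\sqrt r$, the other three applications give
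\[
\sigma_r(\M B_1)\ge\alpha,\qquad \sigma_r(\M Q^\top\M B_2\M V_\perp)\ge\alpha,\qquad \sigma_r(\M B_2\M V)\ge35\sqrt r .
\]
Consider the $2r\times2r$ Gram matrix of the rows of $\M B_1$ and $\M Q^\top\M B_2$, which is a compression of $\M A\M A^\top$. Its two diagonal blocks are at least $\alpha^2\M I$. Its off-diagonal block is $(\M Q^\top\M B_2\M V)(\M B_1\M V)^\top$, all of whose $r$ singular values are at least $35\alpha\sqrt r$. Therefore
\begin{equation}\label{eq:lower}
\sigma_r^2(\M A)\ge\alpha^2+35\alpha\sqrt r=\nu+25\sqrt{r\nu}-150r .
\end{equation}
Subtracting \eqref{eq:upper} from \eqref{eq:lower} and using $r\le\sqrt{r\nu}/800$, we obtain
\[
\delta_r(\M A,\M U\M U^\top)\ge r\big(10.7\sqrt{r\nu}-2024r\big)\ge8r\sqrt{r\nu}.
\]

By Chebyshev's inequality, $\tau_r(\M A)\le\|\M A\|_F^2\le2m\nu=3200r\nu$, except with probability at most $2/(m\nu)$. The total failure probability is at most $5e^{-9/2}+2/(m\nu)<1/2$. Some outcome therefore satisfies all of these bounds together with the inequality in \eqref{eq:success}. For that outcome $8r\sqrt{r\nu}\le3200\,\eps r\nu$, that is, $\nu\ge r/(400\eps)^2$. Since $\nu=(400q)^q\prod_{k\ge2}(s_k+1)$, the theorem follows. \qed

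\end{document}
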